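# A Margin Bound on the Whole Learning Curve of Support Vector Machines for Noisy Text

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper analyzes Support Vector Machines (SVMs) that separate noisily labeled documents without training error. For $M$ documents of radius $R$ and margin $\delta$, the classical error bound $B=\mathbb E(R^2/\delta^2)/M$ can then exceed one. We show that $B$ still has a meaning. Up to constants, it bounds the area under the curve of *excess* error over the Bayes error, plotted against the logarithm of the sample size from the point where the noise-free task becomes learnable. The result is for the unbiased hard-margin SVM. It assumes independent, non-degenerate labels whose expectation is linear in the document and either zero or bounded away from zero. The documents can be any linearly independent vectors. Thus $B=o(\log M)$ allows overfitting at only a vanishing fraction of the scales, and this threshold is sharp. For corpora in which every document follows Zipf's law, the same conclusion holds under arbitrary dependence between words if the exponent is at most one. It can fail for every larger exponent.

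## 1. INTRODUCTION

Joachims [10] explained the success of SVMs on text without assuming that words are independent. Redundancy and Zipf's law give a large margin, and a large margin gives a small error. His experiments also contain a case that this explanation leaves open. The Ohsumed task "pathology" is linearly separable on its training set, although its test error is 23.1%. The bound from his model is 94.5%. Text has so many rare words that an SVM can fit even the wrong labels, and the margin then mostly measures the cost of memorizing them.

Whether such memorization harms prediction is now known as the question of benign overfitting [2]. Existing answers rely on assumptions such as Gaussian, independent or nearly orthogonal features. These are the kind of assumption that a discriminative model of text was meant to avoid. Margin bounds need none of them, but they are widely regarded as uninformative for classifiers that fit noise [1, 4].

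This paper shows that the margin is informative once the whole learning curve is considered. Let $X_n$ be the expected error after $n$ training examples, minus the Bayes error. Suppose that labels are independent, that both values have probability at least $\eta$, and that the expected label is a linear function $u\cdot x$ whose non-zero values are bounded away from zero. With $D=R^2\|u\|^2$, the main result is

$$\sum_{D<n<M}\frac{X_n}{n}\;\le\;C\left(1+\frac{\mathbb E(R^2/\delta^2)}{M}\right),$$

where $C$ depends only on the noise levels. In words, the radius-margin bound limits the *number of doublings of the training set at which the SVM overfits*.

Sections 2 and 3 introduce the learner and the noise model. Section 4 proves the bound in three steps. Section 5 applies it to Zipf's law, and Section 6 gives lower bounds.

## 2. HARD-MARGIN SUPPORT VECTOR MACHINES

Let $(x_i,y_i)$, $i\in S$, be examples with $y_i\in\{-1,+1\}$. The unbiased hard-margin SVM [20] predicts $\mathrm{sign}(w_S\cdot x)$, with ties broken arbitrarily, where $w_S$ solves the following problem.

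**Optimization Problem 1 (primal).** *Minimize $\|w\|^2$ subject to $y_i\,w\cdot x_i\ge1$ for all $i\in S$.*

The margin is $\delta=1/\|w_S\|$. It is convenient to write the dual with signed multipliers.

**Optimization Problem 2 (dual).** *Maximize*
$$G(t)=2\sum_{i\in S}|t_i|-\Big\|\sum_{i\in S}t_ix_i\Big\|^2$$
*subject to $y_it_i\ge0$ for all $i\in S$.*

Both problems have the value $\|w_S\|^2$, which is infinite for inseparable data. At the optimum $w_S=\sum_i t_ix_i$. So $w_S$ lies in the cone $\mathcal C_S=\{\sum_{i\in S}t_ix_i: y_it_i\ge0\}$. Duality has the following standard geometric form.

**Lemma 1 (The SVM as a Projection).** *Let $g\cdot x_i=y_i$ for all $i\in S$. Then $w_S$ is the point of $\mathcal C_S$ nearest to $g$. The difference $e=w_S-g$ satisfies*
$$e\cdot v\ge0\quad\text{for all }v\in\mathcal C_S,\qquad e\cdot g=-\|e\|^2. \tag{1}$$

*Proof.* For feasible $t$ and $v=\sum t_ix_i$ we have $G(t)=2g\cdot v-\|v\|^2=\|g\|^2-\|g-v\|^2$. This gives the first claim. Projection onto a closed convex cone gives $e\cdot v\ge 0$ on the cone and $e\cdot w_S=0$, which is (1). $\square$

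Only inner products matter below, so the general results also hold for kernels.

## 3. PROPERTIES OF NOISY TEXT-CLASSIFICATION TASKS

Consider first an artificial corpus. Each document contains the same 100 stopwords, one of two keywords giving its class, and one word that occurs nowhere else. Each label is flipped with probability 0.1. With many examples, the SVM gives the shared words of a document a total score near $\pm0.8$ and fits the remainder with the private word. Its predictions are Bayes optimal. Yet $R^2=102$ and $1/\delta^2\approx0.36M$, so the radius-margin bound is about 37.

In real text, words of intermediate frequency carry the noise from training documents to test documents, and words depend on each other in unknown ways. The following definition therefore places no statistical assumption on the documents.

**Definition 1 (Noisy Corpus).** *A noisy corpus with noise floor $\eta\in(0,\frac12]$ consists of linearly independent vectors $x_1,\dots,x_M$ of length at most $R$, and independent labels $y_i$ whose means satisfy $|\mu_i|\le1-2\eta$.*

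- *It is $(D,\beta)$-linear if some $u$ has $R^2\|u\|^2\le D$ and $|u\cdot x_i-\mu_i|\le\beta$ for all $i$. It is $D$-linear if this holds with $\beta=0$.*
- *It has gap $\theta\in(0,1]$ if every non-zero $\mu_i$ satisfies $|\mu_i|\ge\theta$.*

Linear independence says precisely that the hard-margin SVM exists for every outcome of the labels. It holds whenever each document has a word of its own. Corollary 1 relaxes it.

**TCat-Concepts.** In a TCat-concept [10], word group $j$ has $f_j$ words. It contributes $p_j$ occurrences to every positive document and $n_j$ to every negative one. Put $a=\sum p_j^2/f_j$, $b=\sum p_jn_j/f_j$ and $c=\sum n_j^2/f_j$, and assume $ac>b^2$. Solving two linear equations gives a weight vector, constant on groups, with scores exactly $\pm1$ on the two classes and squared length $(a+2b+c)/(ac-b^2)$. Flipping labels with probability $\eta<\frac12$ therefore gives $D$-linear means with
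$$D=R^2\,\frac{a+2b+c}{ac-b^2},\qquad\theta=1-2\eta .$$
The noise-free bound of [10] for the unbiased SVM is $D/(n+1)$. The parameter $\beta$ allows the counts to hold only approximately.

**The Learning Curve.** Number the documents in uniformly random order, independently of the labels. Let $S_n=\{1,\dots,n\}$ and $w_n=w_{S_n}$. Expectations are over the order and the labels. The score error and the excess error are
$$Q_n=\mathbb E\,(w_n\cdot x_{n+1}-\mu_{n+1})^2,\qquad X_n=\Pr\big(\mathrm{sign}(w_n\cdot x_{n+1})\ne y_{n+1}\big)-\mathbb E\,\frac{1-|\mu_{n+1}|}{2}.$$
A prediction that disagrees with the sign of $\mu$ costs $|\mu|$, and its score differs from $\mu$ by at least $|\mu|$. With gap $\theta$ this gives
$$0\le X_n\le\min\{1,\;Q_n/\theta\}. \tag{2}$$
The two quantities to be connected are
$$A=\sum_{D<n<M}\frac{X_n}{n}\qquad\text{and}\qquad B=\frac{R^2\,\mathbb E\|w_M\|^2}{M}.$$
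The trivial bound on the area $A$ is $1+\ln M$.

**Novelty of Documents.** Let $\kappa(i,S)$ be the squared distance from $x_i$ to the span of the documents in $S$. For term-frequency vectors it is at least the number of distinct words of document $i$ that do not occur in $S$. Define
$$\tau_n=\mathbb E\,\frac1{\kappa(n+1,S_n)},\qquad0\le n<M .$$
This sequence is non-decreasing and does not involve the labels. If $K_S$ is the Gram matrix of $S$, then $(K_S^{-1})_{ii}=1/\kappa(i,S\setminus\{i\})$. Hence $n\tau_{n-1}=\mathbb E\,\mathrm{tr}\,K_{S_n}^{-1}$.

## 4. A MARGIN BOUND FOR THE LEARNING CURVE

The first step shows that the margin limits how far $\tau_n$ can rise. The second shows that, wherever $\tau_n$ is nearly constant, the SVM is close to a vector that memorizes the noise without affecting test documents. The third turns this closeness into accuracy.

### 4.1 Step 1: From Random Labels to Random Subsets

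The SVM is hard to analyze because the sign constraints of its dual depend on the labels. The next lemma replaces them by a random subset of unconstrained variables. It is a form of a known comparison [12, 16, 18].

**Lemma 2 (Orthants and Subspaces).** *Let $y_j$, $j\in J$, be finitely many independent signs, each taking both values with probability at least $\eta$. Let $T$ contain each $j\in J$ independently with probability $\eta$. Put $O_y=\{t:y_jt_j\ge0\text{ for all }j\}$ and $\mathbb R^T=\{t:t_j=0\text{ for }j\notin T\}$. Then every set $Z\subseteq\mathbb R^J$ satisfies*
$$\Pr(O_y\text{ meets }Z)\ge\Pr(\mathbb R^T\text{ meets }Z).$$

*Proof.* Both random sets are products of independent factors. Replace the factors of $\mathbb R^T$ by those of $O_y$ one at a time, conditioning on all other factors.

If the product meets $Z$ when factor $j$ is $\{0\}$, it meets $Z$ for every choice of that factor. If it misses $Z$ when factor $j$ is $\mathbb R$, it always misses $Z$. In the remaining case the old factor succeeds with probability $\eta$. At least one half-line then succeeds, so the new factor succeeds with probability at least $\eta$. $\square$

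Apply the lemma to the level sets of any function. Its infimum over $O_y$ is stochastically smaller than its infimum over $\mathbb R^T$, and its supremum is stochastically larger.

Let $V(S)=\sup_{t\in\mathbb R^S}G(t)$. Since $\sum|t_i|=\max_{\sigma\in[-1,1]^S}\sigma\cdot t$,
$$V(S)=\max_{\sigma\in[-1,1]^S}\sigma^{\mathsf T}K_S^{-1}\sigma .$$
So any scores in $[-1,1]$ can be realized on $S$ by a vector of squared length at most $V(S)$. Averaging over random signs $\sigma$ gives $V(S)\ge\mathrm{tr}\,K_S^{-1}$.

**Lemma 3 (The Margin Limits the Loss of Novelty).** *For every power of two $n\le\eta M$,*
$$\tau_{n-1}\le\frac{\mathbb E\,V(S_n)}{n}\le\frac{4B}{\eta R^2}.$$

*Proof.* The first inequality was just shown. If $t$ and $t'$ have disjoint supports, then $G(t+t')+G(t-t')=2G(t)+2G(t')$. So $V$ is superadditive on disjoint sets, and $\mathbb EV(S_n)/n$ does not decrease when $n$ doubles. It therefore suffices to treat the largest admissible $n$, for which $n>\eta M/2$.

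A binomial variable with parameters $M$ and $\eta$ is at least $\lfloor\eta M\rfloor$ with probability at least $\frac12$ [11]. Lemma 2, applied to the dual problem, now gives
$$\mathbb E\|w_M\|^2=\mathbb E\sup_{O_y}G\ge\mathbb E\,V(T)\ge\tfrac12\,\mathbb E\,V(S_n).$$
Dividing by $n$ completes the proof. $\square$

### 4.2 Step 2: The SVM Is Close to a Harmless Memorizer

Fix an even $m$ with $2\le m\le M/2$. Let $d_1,\dots,d_{2m}$ be the basis of the span of $x_1,\dots,x_{2m}$ that is dual to these vectors. Thus $d_i\cdot x_j$ is 1 for $i=j$ and 0 otherwise, and $\mathbb E\|d_i\|^2=\tau_{2m-1}$. Write $\varepsilon_i=y_i-\mu_i$. For $m\le n\le2m$ define
$$\bar u=\sum_{i=1}^{2m}\mu_id_i,\qquad g_n=\bar u+\sum_{i=1}^n\varepsilon_id_i,\qquad e_n=w_n-g_n .$$
The vector $g_n$ has score $y_i$ on the training documents and the ideal score $\mu_i$ on documents $n+1,\dots,2m$. In particular, Lemma 1 applies to it. Put
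$$U_m=\mathbb E\|\bar u\|^2,\qquad\gamma_m=\tau_{2m-1}-\mathbb E\,\tau_{N_m},$$
where $N_m$ is binomial with parameters $m/2$ and $\eta$. Here $U_m$ is the least expected squared length needed to represent the signal. The quantity $\gamma_m$ is the rise of $\tau$ between sample sizes of about $\eta m/2$ and $2m$.

**Lemma 4 (Distance to the Memorizer).** *For $m\le n\le2m$,*
$$\mathbb E\|e_n\|^2\le3U_m+6m\gamma_m .$$

*Proof.* Split the positions $S_n$ into two fixed sets $I$ and $J$, each of size at least $m/2$. Let $z_I=\sum_{i\in I}\varepsilon_id_i$, and define $z_J$ likewise. Distance to a convex cone is subadditive, so Lemma 1 gives
$$\|e_n\|\le\|\bar u\|+\mathrm{dist}(z_I,\mathcal C_{S_n})+\mathrm{dist}(z_J,\mathcal C_{S_n}). \tag{3}$$

Condition on the order and on the labels in $I$. The function
$$F(t)=\mathrm{dist}^2\Big(z_I-\sum_{j\in J}t_jx_j,\;\mathcal C_I\Big),\qquad t\in\mathbb R^J,$$
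does not depend on the labels in $J$. Its infimum over $O_y$ is $\mathrm{dist}^2(z_I,\mathcal C_{S_n})$. By Lemma 2 it suffices to bound its expected infimum over $\mathbb R^T$, where $T\subseteq J$ is independent of the order and of all labels.

For $i\in I$, let $r_i$ be the component of $x_i$ orthogonal to the documents in $T$, and let $\kappa_i=\|r_i\|^2=\kappa(i,T)$. Since $\varepsilon_i$ has the sign of $y_i$, the vector $\sum_{i\in I}\varepsilon_ix_i/\kappa_i$ lies in $\mathcal C_I$. Its component in the span of $T$ can be cancelled by the free variables $t_j$. Hence
$$\inf_{\mathbb R^T}F\le\Big\|\sum_{i\in I}\varepsilon_i\Big(d_i-\frac{r_i}{\kappa_i}\Big)\Big\|^2 .$$
The vector $d_i$ is orthogonal to the documents in $T$, so $d_i\cdot r_i=1$. It follows that $\|d_i-r_i/\kappa_i\|^2=\|d_i\|^2-1/\kappa_i$.

Given the order and $T$, the $\varepsilon_i$ are independent, with mean zero and variance at most one. Averaging over them, and then over the order and $T$, gives
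$$\mathbb E\,\mathrm{dist}^2(z_I,\mathcal C_{S_n})\le|I|\,\big(\tau_{2m-1}-\mathbb E\,\tau_{|T|}\big)\le|I|\,\gamma_m .$$
The last inequality uses $|J|\ge m/2$ and the monotonicity of $\tau$. The same bound holds with $I$ and $J$ exchanged. Squaring (3) and using $|I|+|J|\le2m$ proves the lemma. $\square$

### 4.3 Step 3: From Weight Vectors to Predictions

The score error on the next document is exactly $e_n\cdot x_{n+1}$. The Cauchy-Schwarz inequality bounds its square by $R^2\|e_n\|^2$, which is too large by a factor of order $m$. The random order recovers this factor.

**Theorem 1 (Error over One Doubling).** *For every noisy corpus and every even $m$ with $2\le m\le M/2$,*
$$\frac1m\sum_{n=m}^{2m-1}Q_n\le\frac{R^2}{\eta}\Big(20\,\gamma_m+\frac{10\,U_m}{m}\Big).$$

*Proof.* Let $m\le n<2m$. We bound $\mathbb E\|e_{n+1}-e_n\|^2$ from both sides.

By (1), $y_{n+1}\,e_{n+1}\cdot x_{n+1}\ge0$. Therefore
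$$R\,\|e_{n+1}-e_n\|\ge-y_{n+1}\,e_n\cdot x_{n+1}=-y_{n+1}(w_n\cdot x_{n+1}-\mu_{n+1}).$$
Given the order and the first $n$ labels, the right side equals $|w_n\cdot x_{n+1}-\mu_{n+1}|$ with probability at least $\eta$. So
$$\eta\,Q_n\le R^2\,\mathbb E\|e_{n+1}-e_n\|^2. \tag{4}$$

For the upper bound, note that $w_n\in\mathcal C_{S_{n+1}}$ and $g_n=g_{n+1}-\varepsilon_{n+1}d_{n+1}$. The two parts of (1) give
$$e_{n+1}\cdot e_n\ge-e_{n+1}\cdot g_n=\|e_{n+1}\|^2+\varepsilon_{n+1}\,d_{n+1}\cdot e_{n+1},$$
and hence
$$\|e_{n+1}-e_n\|^2\le\|e_n\|^2-\|e_{n+1}\|^2-2\varepsilon_{n+1}\,d_{n+1}\cdot e_{n+1}. \tag{5}$$

Condition on the label of every document and on the unordered sets of the first $n+1$ and the first $2m$ documents. This fixes $e_{n+1}$, $\bar u$ and the dual vector of each document. The document in position $n+1$ is still uniform among the first $n+1$. Thus
$$\mathbb E\big[\varepsilon_{n+1}\,d_{n+1}\cdot e_{n+1}\big]=\frac{\mathbb E\big[(g_{n+1}-\bar u)\cdot e_{n+1}\big]}{n+1}=-\frac{\mathbb E\big[\|e_{n+1}\|^2+\bar u\cdot e_{n+1}\big]}{n+1}.$$

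Write $\Delta_n=\mathbb E\|e_n\|^2$. Using $2\bar u\cdot e\le\|\bar u\|^2+\|e\|^2$ in (5) yields
$$\mathbb E\|e_{n+1}-e_n\|^2\le\Delta_n-\Delta_{n+1}+\frac{3\Delta_{n+1}+U_m}{n+1}.$$
By Lemma 4, every $\Delta_n$ is at most $\Delta=3U_m+6m\gamma_m$. Also $U_m\le\Delta/3$. The sum over $m\le n<2m$ is therefore at most $\Delta+\frac{10}{3}\Delta\ln2\le\frac{10}3\Delta$. Combining this with (4) proves the theorem. $\square$

Overfitting at one scale thus forces $\tau$ to rise near that scale. Since $\tau$ never falls, these rises add up. Put $\lambda=\log_2(32/\eta)$.

**Lemma 5 (Adding the Doublings).** *Let $m_1\le M$ be a power of two. Summing over the powers of two $m$ with $2\le m\le m_1/2$,*
$$\sum_m\gamma_m\le\lambda\,\tau_{m_1-1}. \tag{6}$$
*If the corpus is $D$-linear with gap $\theta$, then*
$$A\le2+\ln\frac M{m_1}+\frac{20}{\theta\eta}\big(\lambda R^2\tau_{m_1-1}+1\big). \tag{7}$$

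*Proof.* We have $\gamma_m=\sum_{j=0}^{2m-2}(\tau_{j+1}-\tau_j)\Pr(N_m\le j)$, and
$$\Pr(N_m\le j)\le(j+1)\,\mathbb E\frac1{N_m+1}\le\frac{2(j+1)}{\eta m}.$$
Increment $j$ occurs only when $m>(j+1)/2$. Its total coefficient is therefore at most $\sum_{s\ge0}\min\{1,2^{-s}\cdot4/\eta\}\le\lambda$. This proves (6).

For (7), let $m_0\ge2$ be the least power of two exceeding $D$. The terms of $A$ with $n<m_0$ contribute at most 1. Those with $n\ge m_1$ contribute at most $1+\ln(M/m_1)$. Group any remaining terms into doublings and apply (2), Theorem 1 and (6). Here $R^2U_m\le D$, and the sum of $D/m$ over the powers of two $m\ge m_0$ is at most 2. $\square$

The main result follows.

**Theorem 2 (Area under the Learning Curve).**

*(a) For every $(D,\beta)$-linear noisy corpus and all powers of two $2\le m_0<m_1\le\eta M$,*
$$\sum_{n=m_0}^{m_1-1}\frac{Q_n}{n}\le\frac{80}{\eta^2}\big(\lambda+2\beta^2\log_2M\big)\,B+\frac{40\,D}{\eta\,m_0}.$$

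*(b) For every $D$-linear noisy corpus with gap $\theta$,*
$$A\le\frac{80\lambda}{\theta\eta^2}\,(1+B).$$

*Proof.* (a) The means on $S_{2m}$ are realized by $u$ plus a vector of squared length at most $\beta^2V(S_{2m})$. For powers of two $m\le m_1/2$, Lemma 3 therefore gives
$$R^2U_m\le2D+16\beta^2mB/\eta .$$
Insert this into Theorem 1 and sum over the at most $\log_2M$ doublings. By (6) and Lemma 3, $R^2\sum\gamma_m\le4\lambda B/\eta$.

(b) If $\eta M<1$, then $A\le1+\ln(1/\eta)$. Otherwise apply (7) with the largest power of two $m_1\le\eta M$. Then $M/m_1<2/\eta$, and Lemma 3 gives $R^2\tau_{m_1-1}\le4B/\eta$. $\square$

For independent sampling, separability is needed only with high probability. Here $X_n$ is the usual expected excess error, and the prediction may be arbitrary when the training set is inseparable.

**Corollary 1 (Independent Examples).** *Consider a distribution with $\|x\|\le R$ and $\mathbb E[y\mid x]=u\cdot x$, where $|u\cdot x|\in\{0\}\cup[\theta,1-2\eta]$. Put $D=R^2\|u\|^2$. Suppose that, with probability at least $1-p$, a sample of size $M$ is separable with $R^2/\delta^2\le B'M$. Then*
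$$A\le\frac{80\lambda}{\theta\eta^2}(1+B')+2p\,(1+\ln M).$$

*Proof.* As before, assume $\eta M\ge1$ and let $m_1$ be the largest power of two not exceeding $\eta M$. By Lemma 2, $V(T)>B'M/R^2$ has probability at most $p$. The set $T$ is independent of the sample, and $|T|\ge m_1$ with probability at least $\frac12$. So $V(S_{m_1})\le B'M/R^2$ except with probability $2p$.

This event depends only on the unordered vectors $x_1,\dots,x_{m_1}$. It implies that they are linearly independent, since otherwise $V$ is infinite. Given such vectors, the first $m_1$ examples form a noisy corpus in random order with $R^2\tau_{m_1-1}\le2B'/\eta$. Apply (7) to this corpus. The exceptional event adds at most $2p(1+\ln M)$, and the terms with $n\ge m_1$ add at most $1+\ln(2/\eta)$. $\square$

In particular, suppose that $\|w_n\|^2=o(n\log n)$ in probability for such a distribution. Then $A=o(\log M)$, so the error of the SVM tends to the Bayes error along a set of sample sizes of logarithmic density one.

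## 5. NOISY TEXT UNDER ZIPF'S LAW

Inequality (7) involves neither the observed labels nor the margin. This section evaluates it from word frequencies.

**Definition 2 (Zipfian Corpus).** *Consider $M=2^L$ term-frequency vectors. Band $i$ consists of the words that occur in at least $2^i$ and fewer than $2^{i+1}$ documents. For $\phi>0$ put $q=2^{1-1/\phi}$. The corpus is Zipfian with exponent $\phi$ and slack $\Lambda$ if, for some $h>0$,*

- *every document has at least $hq^i$ distinct words from band $i$, for $0\le i<L$, and*
- *$R^2\le\Lambda h\sum_{i<L}q^i$.*

When these counts are roughly exact, band $i$ has about $Mh\,2^{-i/\phi}$ words. Frequency is then proportional to rank to the power $-\phi$. The definition says nothing about which words occur together. Band 0 makes the documents linearly independent.

**Theorem 3 (Threshold at Exponent One).** *Let a Zipfian corpus carry labels that make it a $D$-linear noisy corpus with gap $\theta$. Then, with $C$ depending only on $\eta,\theta,\phi$ and $\Lambda$:*

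*(a) If $\phi<1$, then $A\le C$.*

*(b) If $\phi=1$, then $A\le C\sqrt{\log M}$.*

*(c) In contrast, let $\phi>1$, $0<\eta<\frac12$ and $L\ge2$. There is a Zipfian TCat corpus with slack 2, flip probability $\eta$ and $D\le4q/(q-1)$ such that $X_n\ge c$ for all $1\le n\le cM$. Here $c>0$ depends only on $\phi$ and $\eta$.*

*Proof.* (a) Every document has at least $h$ words of its own, so $\tau_{M-1}\le1/h$. Also $R^2\le\Lambda h/(1-q)$. Apply (7) with $m_1=M$.

(b) We may assume $L\ge6$. Put $k=\lceil\sqrt L\rceil$ and $m_1=2^{L-2k}$. A document has at least $hk$ words from the bands below $k$. Each of them occurs among $m_1-1$ random other documents with probability at most $2^km_1/M=2^{-k}$.

By Markov's inequality, at least half of these words are unseen, except with probability $2^{1-k}$. The words of band 0 are always unseen. Hence
$$\tau_{m_1-1}\le\frac2{hk}+\frac{2^{1-k}}h\le\frac3{hk}.$$
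Since $R^2\le\Lambda hL$, inequality (7) gives $A=O(k+L/k)$.

(c) Take two complete binary trees of height $L-1$, one for each class. Give each node of height $i$ its own $\lceil q^i\rceil$ words. Each leaf defines a document, consisting of the words on its path to the root. This corpus is Zipfian with $h=1$ and slack 2. The words of the two roots and the remaining words form the three groups of a TCat-concept. Placing $u$ on the root words gives $D\le2R^2/q^{L-1}\le4q/(q-1)$.

For a weight vector, let $z(v)$ be the total weight of the words from the root down to node $v$. The least squared length compatible with a function $z$ is
$$\sum_v\frac{(z(v)-z(\mathrm{parent}(v)))^2}{\text{number of words at }v},$$
with $z=0$ above the roots. Clipping $z$ to $[-1,1]$ preserves the constraints and does not increase this sum. By uniqueness, the SVM has $|z|\le1$ everywhere. In particular, $z$ equals the label at every training leaf.

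Let $\rho_i=\sum_{j<i}\lceil q^j\rceil$, and fix an integer $t$ with $q^t>4$. Then $\rho_{i-t}/\rho_i\le2q^{-t}<\frac12$ for $i>t$. For $n\le2^{-t-2}M$, choose $i$ with $M/(4n)<2^i\le M/(2n)$, so that $t<i<L$.

Let $v$ be the ancestor of the test document at height $i$. Consider the event that exactly one training document lies below $v$, and that it shares the test document's ancestor at height $i-t$. Its probability is at least
$$n\,\frac{2^{i-t}-1}{M}\Big(1-\frac{n2^i}{M}\Big)\ge2^{-t-4}.$$

On this event, let $y'$ be the label of that training document. Its $\rho_i$ words below $v$ occur in no other training document, so they all have weight $(y'-z(v))/\rho_i$. Unseen words have weight zero. If the two paths meet at height $j\le i-t$, the test score is
$$y'-\frac{\rho_j}{\rho_i}\,\big(y'-z(v)\big),$$
which has the sign of $y'$. Both documents are in the same class, and $y'$ is flipped with probability $\eta$. Thus $X_n\ge\eta(1-2\eta)2^{-t-4}$. $\square$

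For $\phi\le1$, the excess error beyond $D$ examples can therefore stay above a fixed level on only a vanishing fraction of the $L$ doublings, however the words depend on each other.

## 6. SENSITIVITY ANALYSIS: WHEN OVERFITTING OCCURS

The first result of this section shows that the dependence on $B$ in Theorem 2 has the right order. It also shows that the bad doublings can be placed essentially anywhere, so the average over sample sizes cannot be removed.

**Theorem 4 (Tightness).** *There are absolute constants $c,C>0$ with the following property. Let $J$ be any set of $k\ge1$ powers of two in $(Ck,M/2]$. Then there is a $Ck$-linear noisy corpus of $M$ real vectors, with $\eta=0.45$, gap $0.1$ and $B\le Ck$, such that*
$$\sum_{m\in J}\sum_{n=m}^{2m-1}\frac{X_n}{n}\ge ck .$$

*Proof.* Let $H\ge1$ be a large constant. Use a coordinate 0, a block of $\lceil m/k\rceil$ coordinates for each $m\in J$, and one private coordinate per document. Draw the documents independently from three equally likely kinds.

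- An *anchor* has entry 1 at coordinate 0 and at its private coordinate.
- A *probe* chooses a block uniformly and then a coordinate in it uniformly. It has entry 1 there and at its private coordinate.
- A *long document* has entry 1 at coordinate 0 and entry $\sqrt{Hk}$ at its private coordinate. In every block it has an independent uniform sign at one uniformly chosen coordinate.

The mean label is $0.1$ times the entry at coordinate 0. We can take $R^2=1+k+Hk$. The private coordinates fit any labels with $\|w_M\|^2\le M$. So $B$ and $R^2\|u\|^2$ are at most $Ck$ once $C\ge H+2$.

Fix $m\in J$ and $m\le n<2m$. Let $w=w_n$, and let $w'$ be the SVM for the anchors and probes in $S_n$ alone. That problem splits by shared coordinate. If coordinate $v$ occurs in $n_v$ of these documents, with label sum $Y_v$, then $w'_v=Y_v/(1+n_v)$ and all constraints are tight.

For $v$ in block $m'$, the mean $\nu$ of $n_v$ lies in $[n/(6m'),\,n/(3m')]$. Hence
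$$\mathbb E(w'_v)^2=\mathbb E\frac{n_v}{(1+n_v)^2}\le\min\Big\{\nu,\frac1\nu\Big\}\le\min\Big\{\frac n{3m'},\frac{6m'}n\Big\}.$$
This bound also holds given that one specified training document is long. Its sum over the powers of two $m'$ is less than 6. A long training document therefore has $\mathbb E(w'\cdot x)^2\le7$ and $\mathbb E(y-w'\cdot x)^2\le16$.

We can extend $w'$ to a feasible vector for all of $S_n$ by using the private coordinates of the long documents. Moreover, $w'$ is the shortest vector in a convex set that contains $w$. So
$$\mathbb E\|w-w'\|^2\le\mathbb E\big(\|w\|^2-\|w'\|^2\big)\le\frac n3\cdot\frac{16}{Hk}\le\frac{11m}{Hk}. \tag{8}$$

With probability tending to one as $C$ grows, $w'_0\le0.15$ and at least $n/10$ anchors have label $-1$. If also $w_0>0.2$, the private weight of each of these anchors differs between $w$ and $w'$ by at least $0.05$. By (8), this has probability $O(1/H)$.

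Now let the test document be long, and let $v$ be its coordinate in block $m$. Here $\nu\in[\frac16,\frac23]$, so $n_v=1$ has probability at least $\nu(1-\nu)\ge\frac5{36}$. In that case $|w'_v|=\frac12$. Since $v$ is uniform in its block, (8) gives $\mathbb E(w_v-w'_v)^2\le11/H$.

For large $H$ and $C$, it follows that $w_0\le0.2$ and $|w_v|\ge0.25$ hold together with probability at least $0.1$. The independent signs of the test document then make its score negative with probability at least $\frac14$. Averaged over the random corpus,
$$X_n\ge0.1\cdot\tfrac13\cdot0.1\cdot\tfrac14=\tfrac1{1200}.$$
Sum over $n$ and $m$, and fix a corpus that attains at least the average. $\square$

Taking all powers of two in $(C\log_2M,\,M/2]$ gives $B=O(\log M)$ and $A=\Omega(\log M)$. The condition $B=o(\log M)$ for $A=o(\log M)$ is therefore sharp.

The second result is a converse to Theorem 1. It applies to every corpus in which each document has $h$ words of its own.

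**Theorem 5 (Loss of Novelty Forces Score Error).** *Suppose that all eigenvalues of the Gram matrix of a noisy corpus are at least $h>0$. Then, for $2\le m\le M/2$,*
$$Q_{m-1}+Q_m\ge2\eta h\,(\tau_{2m-1}-\tau_{m-1}).$$

*Proof.* Define $d_i$, $g_m$ and $e_m$ as in Step 2, where the definitions do not need $m$ to be even. For $i\le m$, the projection of $d_i$ onto the span of $S_m$ is the dual vector of $x_i$ within $S_m$. The expected squared distance from $d_i$ to this span is therefore $\tau_{2m-1}-\tau_{m-1}$. The vector $w_m$ lies in the span, and the $\varepsilon_i$ are independent and centered with variance at least $2\eta$. Hence
$$\mathbb E\|e_m\|^2\ge2\eta m\,(\tau_{2m-1}-\tau_{m-1}).$$

On the other hand, $e_m$ lies in the span of $S_{2m}$, so $h\|e_m\|^2\le\sum_{i\le2m}(e_m\cdot x_i)^2$. Each term with $i>m$ has expectation $Q_m$.

A term with $i\le m$ vanishes unless $y_i\,w_m\cdot x_i>1$. In that case removing document $i$ does not change the SVM, and $|w_m\cdot x_i-y_i|\le|w_m\cdot x_i-\mu_i|$. So each such term has expectation at most $Q_{m-1}$. Combining the two bounds proves the claim. $\square$

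Theorems 1 and 5 thus bound the score error from both sides by increments of $\tau$, a curve that can be estimated from unlabeled documents.

## 7. LIMITATIONS OF THE MODEL AND OPEN QUESTIONS

First, the expected label must be linear in the features, or nearly so. This holds for TCat-concepts with random flips, but not for every large-margin task with random flips. Some restriction is to be expected, since minimizing a convex loss can fail on such tasks even with unlimited data [14].

Second, the proofs use that every label is uncertain, and the constants grow as $\eta\to0$. They are too large to predict error rates on benchmarks, and no experiments are reported. The best dependence on $\eta$, and the case of an unpenalized bias term, remain open.

Third, the exponent 1.25 fitted in [10] lies above the threshold of Theorem 3. Part (c) shows that word frequencies alone cannot guarantee harmless memorization there. It does not say that every such corpus overfits, and Theorems 1 and 2 still apply. We do not know whether the order $\sqrt{\log M}$ in part (b) is optimal.

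## 8. RELATED WORK

The radius-margin bound [20] underlies the model of Joachims [10], who lists sharper treatments of noise and lower bounds as open questions. Near-optimal and optimal high-probability margin bounds were obtained later [6, 7, 8]. They concern the total error at one sample size and give no information once $R^2/\delta^2$ exceeds that size. Belkin et al. [4] and Bartlett and Long [1] describe obstacles to explaining interpolation by such bounds. Theorem 4 agrees with this at any single sample size, while Theorem 2 limits how many sample sizes can be affected.

For regression with independent sub-Gaussian principal components, Bartlett et al. [2] found that fixed power-law spectra are benign only at exponent one, with a logarithmic correction. Mallinar et al. [15] associate faster power laws with a constant excess risk. The location of the threshold in Theorem 3 is the one these works suggest. What is new is that it holds for the SVM under arbitrary dependence between words.

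Benign overfitting of maximum-margin classifiers has been proved for mixture models [5], for Gaussian features [22], and for data with a nearly orthogonal high-dimensional part [19]. The analysis in [22] also uses the norm of the solution, but relies on Gaussian comparison inequalities. Barzilai and Shamir [3] remove independence for kernel regression, under conditions on the spectrum and the eigenfunctions. To our knowledge, no earlier result derives convergence to the Bayes error from the margin on noisy data without distributional assumptions on the features.

Several tools have precedents. The comparison of the SVM with least-norm interpolation appears in [9, 17], where the two coincide under conditions on the features. Lemma 4 is an approximate comparison that needs no such conditions. Distances to spans enter the leave-one-out bound of Vapnik and Chapelle [21]. They also enter the telescoping argument of Liang and Recht [13], which bounds the total number of mistakes of least-norm interpolation. Lemma 2 uses McDiarmid's replacement argument for percolation [16] and is a relative of Pajor's shattering lemma [12, 18].

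## 9. SUMMARY AND CONCLUSIONS

This paper extends the margin theory of text classification to SVMs that fit noisy labels exactly. Assume independent labels with a noise floor, a linear expectation and a gap. Then the radius-margin bound controls the area under the excess-error curve beyond the noise-free sample size, and its linear dependence on $B$ is optimal. The reason is that overfitting uses up the novelty of documents, which can only decrease as the training set grows. When every document follows Zipf's law with exponent at most one, novelty decreases so slowly that memorization is harmless at almost every such scale, whatever the dependence between words.
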